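\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\begin{document}

\title{Robustness of the Prescribed-Time Observer Follows from One Gr\"onwall Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Abedou and Mameche: for triangular Lipschitz systems whose states and estimates stay in a compact set, the prescribed-time observer with any Hurwitz gain converges exactly, despite bounded disturbances and modeling errors in the last state equation. The error is amplified by half-integer powers of the time-varying gain. A constant-coefficient Gr\"onwall inequality then shows that the amplified error is bounded, which proves the theorem. No case distinction, change of time or decay estimate is needed. An example shows that the argument covers gains for which the matrix inequalities of the original proof have no solution.
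\end{abstract}

\section{Introduction}

Reconstructing the state of a nonlinear system from its output is a basic task in control. For triangular systems, the standard tool is the high-gain observer \cite{GHO}, in which a large constant gain dominates the Lipschitz nonlinearities. Its convergence is asymptotic, and a persistent disturbance generally leaves a residual error.

Prescribed-time designs let the gain diverge at an instant $T$ chosen by the user. They were developed for regulation by Song, Wang, Holloway and Krstic \cite{SWHK}, and for linear observers by Holloway and Krstic \cite{HK}. Abedou and Mameche \cite{AM} state that, for triangular nonlinear systems, every Hurwitz gain gives exact estimation at time $T$, however large the bounded perturbation of the last equation is.

The existing arguments all rest on a decay estimate. The proof in \cite{AM} scales the error down, imposes two matrix inequalities on one Lyapunov matrix, separates the inside and the outside of a shrinking ball, and splits the time interval. Those two inequalities are not solvable for every Hurwitz gain (Example~1 below). The disturbance-free analysis of de Heij et al.\ \cite{HNJA} takes such inequalities as hypotheses, also splits the time interval, and compares exponential decay with polynomial growth. The closest arguments come from regulation, where the state is scaled up and shown to be bounded. In \cite{SWHK}, this is done with Young's inequality and a comparison lemma with singular coefficients (see also \cite[Props.~11 and~12]{SYL}). Chitour, Ushirobira and Bouhemou \cite{CUB} simplify that analysis using diagonal integer weights, a change of time, and an input-to-state estimate that holds when an auxiliary gain is large. On an infinite horizon, disturbance rejection by observers with growing gain was studied by Zhao and Guo \cite{ZG}.

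We show that no decay estimate is necessary. We borrow the amplification principle and the completion of the square from \cite{SWHK}, the diagonal weights from \cite{CUB}, and the triangular Lipschitz estimate from \cite{GHO}. Our modification is to lower every exponent in the weights of \cite{CUB} by one half. The perturbation $\sigma$ then enters the Lyapunov inequality with a constant coefficient, and one gets
\[
\dot V\le aV+p^2\sigma^2\quad\text{on all of }[0,T),
\]
with constants $a$ and $p$. This allows $V$ to grow, but not to become infinite in finite time, and nothing more is required.

The second section, \textbf{Preliminaries and Problem Formulation}, fixes the setting. The third, \textbf{Robustness Analysis of the Prescribed-Time Observer}, contains the proof. The fourth, \textbf{Numerical Examples}, exhibits a gain outside the reach of the original argument and treats disturbance estimation.

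\section{Preliminaries and Problem Formulation}

\subsection{Preliminaries}

Norms are Euclidean, or induced by the Euclidean norm. Solutions are locally absolutely continuous, and differential relations hold almost everywhere. We need one definition and two textbook facts.

\smallskip
\textit{\textbf{Definition 1:}} The estimation error $e$ converges to zero in the prescribed time $T$ if, for every admissible initial condition, it is defined on $[0,T)$ and $e(t)\to0$ as $t\to T$.

\smallskip
\textit{\textbf{Lemma 1}} (Lyapunov \cite[Thm.~4.6]{Khalil}): If $M$ is Hurwitz, there is a symmetric $P>0$ with $M^\top P+PM=-2I$.

\smallskip
\textit{\textbf{Lemma 2}} (Gr\"onwall): If $\dot V\le aV+b(t)$, where $a\ge0$ is constant and $b\ge0$ is integrable, then
\[
V(t)\le \exp(at)\Big(V(0)+\int_0^t b(s)\,ds\Big).
\]
Indeed, the derivative of $\exp(-at)V$ is at most $b$.

\smallskip
For $T>0$, $m>0$ and $t\in[0,T)$, put
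\[
\mu(t)=\frac{T}{T-t},\qquad \theta(t)=\mu(t)^{1+m}.
\]
Both functions increase from $1$ to $\infty$, and $\dot\theta/\theta=(1+m)\mu/T$.

\subsection{Problem Formulation}

The plant considered in \cite{AM} is
\begin{equation}\label{plant}
\left\{
\begin{aligned}
\dot x_i&=x_{i+1}+f_i(x_1,\dots,x_i,u),\quad 1\le i<n,\\
\dot x_n&=f_n(x,u)+d(t),\\
y&=x_1.
\end{aligned}
\right.
\end{equation}
Only a nominal model $f_0$ of $f_n$ is known, so the total perturbation is
\[
\sigma(t)=f_n(x,u)-f_0(x,u)+d(t).
\]
The observer is
\begin{equation}\label{obs}
\left\{
\begin{aligned}
\dot{\hat x}_i&=\hat x_{i+1}+f_i(\hat x_1,\dots,\hat x_i,u)+L_i\theta^i(y-\hat x_1),\\
\dot{\hat x}_n&=f_0(\hat x,u)+L_n\theta^n(y-\hat x_1),
\end{aligned}
\right.
\end{equation}
again with $1\le i<n$. The assumptions are those of \cite{AM}.

\smallskip
\textit{\textbf{Assumption 1:}} The disturbance $d$ is bounded.

\smallskip
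\textit{\textbf{Assumption 2:}} There are a set $\Omega\subseteq\mathbb R^n$ and a constant $\gamma$ such that, for $\xi,\eta\in\Omega$, $1\le i\le n$ and all values of the input,
\[
|f_i(\xi,u)-f_i(\eta,u)|\le\gamma\sum_{k=1}^{i}|\xi_k-\eta_k|,
\]
and $f_0$ satisfies the same inequality as $f_n$.

\smallskip
\textit{\textbf{Assumption 3:}} The trajectories $x$ and $\hat x$ stay in a compact subset of $\Omega$.

\smallskip
We use the usual regularity conventions, left implicit in \cite{AM}: the $f_i$ are continuous, $d$ is measurable, and $u$ is measurable and bounded. The solutions then extend to $[0,T)$, and $|\sigma|\le\bar\sigma$ for some constant $\bar\sigma$. Neither $\gamma$ nor $\bar\sigma$ has to be small or known.

\section{Robustness Analysis of the Prescribed-Time Observer}

\subsection{Estimation Error Dynamics}

Let $A$ be the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere. Let $B=(0,\dots,0,1)^\top$, $C=(1,0,\dots,0)$ and $L=(L_1,\dots,L_n)^\top$. With $e=x-\hat x$ and $e_{n+1}=0$, subtracting \eqref{obs} from \eqref{plant} gives, for $1\le i\le n$,
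\begin{equation}\label{err}
\begin{gathered}
\dot e_i=e_{i+1}-L_i\theta^ie_1+B_i\sigma+\Delta_i,\\
|\Delta_i|\le\gamma\,(|e_1|+\dots+|e_i|).
\end{gathered}
\end{equation}
Here $\Delta_i=f_i(x,u)-f_i(\hat x,u)$ for $i<n$, and $\Delta_n=f_0(x,u)-f_0(\hat x,u)$.

Define the amplified error $w$ by
\begin{equation}\label{weights}
w_i=\theta^{\,n-i+1/2}\,e_i,\qquad 1\le i\le n.
\end{equation}
Then $w(0)=e(0)$ and $\theta\|e\|^2\le\|w\|^2$. Differentiating \eqref{weights} gives
\begin{equation}\label{wdyn}
\dot w=\theta(A-LC)w+\sqrt\theta\,B\sigma+r,
\end{equation}
where
\[
r_i=\big(n-i+\tfrac12\big)\frac{1+m}{T}\,\mu\,w_i+\theta^{\,n-i+1/2}\Delta_i .
\]
Since $\theta\ge1$, the last term has absolute value at most $\gamma\sum_{k\le i}\theta^{k-i}|w_k|\le\gamma\sqrt n\,\|w\|$. Since $\mu\ge1$, it follows that
\begin{equation}\label{rem}
\|r\|\le c\mu\|w\|,\qquad c=n\Big(\frac{1+m}{T}+\gamma\Big).
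\end{equation}

\subsection{Robustness Analysis}

The following is the theorem of \cite{AM}, with an explicit estimate added.

\smallskip
\textit{\textbf{Theorem:}} Let $T>0$ and $m>0$, let $A-LC$ be Hurwitz, and let Assumptions 1--3 hold. There is a constant $K$, depending only on $n,L,\gamma,m,T$, such that for all $t\in[0,T)$,
\begin{equation}\label{main}
\|e(t)\|^2\le \frac{K}{\mu(t)^{1+m}}\Big(\|e(0)\|^2+\int_0^t\sigma(s)^2ds\Big).
\end{equation}
In particular, $e$ converges to zero in the prescribed time $T$, whatever the size of the initial error, the disturbance and the modeling error.

\smallskip
\textit{\textbf{Proof:}} Take $P$ from Lemma~1 for $M=A-LC$. Put $p=\|P\|$, $\lambda=\lambda_{\min}(P)$ and $V=w^\top Pw$. By \eqref{wdyn}, \eqref{rem} and the inequality $2\alpha\beta\le\alpha^2+\beta^2$,
\begin{align}
\dot V&\le-2\theta\|w\|^2+2p\sqrt\theta\,\|w\|\,|\sigma|+2pc\mu\|w\|^2\nonumber\\
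&\le(2pc\mu-\mu^{1+m})\|w\|^2+p^2\sigma^2.\label{key}
\end{align}
Because $m>0$, the function $2pc\mu-\mu^{1+m}$ is bounded above on $\mu\ge1$, say by $a\lambda$ with $a\ge0$. Hence $\dot V\le aV+p^2\sigma^2$ on $[0,T)$, and Lemma~2 yields
\[
\lambda\theta\|e\|^2\le V\le\exp(aT)\Big(p\|e(0)\|^2+p^2\!\int_0^t\!\sigma^2ds\Big).
\]
This is \eqref{main}. The integral is at most $T\bar\sigma^2$ and $\mu\to\infty$, so $e(t)\to0$ as $t\to T$. \hfill$\blacksquare$

\smallskip
\textit{\textbf{Remark 1:}} Estimate \eqref{main} contains stability as well as convergence, since it gives $\|e(t)\|\le\sqrt K\|e(0)\|$ when $\sigma=0$. One may take $a=(2pc)^{1+1/m}/\lambda$ and $K=\exp(aT)\max(p,p^2)/\lambda$. These constants are crude and are not meant to predict peaking.

\smallskip
\textit{\textbf{Remark 2:}} The derivation of \eqref{main} uses only \eqref{err} and $\sigma\in L^2(0,T)$. Suppose that Assumption~2 holds with $\Omega=\mathbb R^n$, that $x$ exists on $[0,T)$, and that $\sigma\in L^2(0,T)$. Then Assumptions 1 and~3 can be dropped. Indeed, \eqref{main} holds on the maximal interval of existence of $\hat x$, so $\hat x$ cannot escape before $T$, and the right-hand side still tends to zero.

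\smallskip
The proof in \cite{AM} also displays the faster rate $\|e\|=O(1/\theta)$, which is not part of the theorem stated there. It can be recovered from \eqref{key} by the usual comparison argument. The exponents below match those obtained for regulation in \cite[Cor.~14]{CUB}.

\smallskip
\textit{\textbf{Corollary:}} Under the hypotheses of the theorem, with $p$ and $\lambda$ as in its proof,
\[
\limsup_{t\to T}\ \theta^{\,n-i+1}|e_i|\le\bar\sigma\sqrt{2p^3/\lambda},\qquad 1\le i\le n.
\]

\textit{\textbf{Proof:}} Let $U=\theta V$. For $t$ near $T$ we have $3pc\mu\le\theta/2$. Then \eqref{key}, $\dot\theta\le c\mu\theta$ and $V\le p\|w\|^2$ give
\begin{align*}
\dot U&\le\theta\big[(3pc\mu-\theta)\|w\|^2+p^2\bar\sigma^2\big]\\
&\le-\frac{\theta}{2p}\,(U-2p^3\bar\sigma^2).
\end{align*}
Thus $(U-2p^3\bar\sigma^2)\exp\big(\frac1{2p}\int_0^t\theta\,ds\big)$ is nonincreasing near $T$. Since $\int_0^T\theta\,ds=\infty$, we get $\limsup U\le2p^3\bar\sigma^2$. Finally, $U\ge\lambda\theta^{2(n-i+1)}e_i^2$. \hfill$\blacksquare$

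\section{Numerical Examples}

Both examples are exact calculations, and neither is used in the proof.

\subsection{Example 1}

Write $M=A-LC$ and $D=\operatorname{diag}(1,\dots,n)$. The proof in \cite{AM} needs a single $P>0$ with
\begin{equation}\label{lmi}
M^\top P+PM<0,\qquad DP+PD>0.
\end{equation}
Subtracting the second inequality from the first shows that $M-D$ must then be Hurwitz. Take
\[
n=4,\qquad L=(1,\ 2001,\ 1000,\ 10^6)^\top.
\]
By the Routh--Hurwitz criterion, a polynomial $s^4+a_1s^3+a_2s^2+a_3s+a_4$ with positive coefficients is Hurwitz exactly when
\[
H=a_1a_2a_3-a_3^2-a_1^2a_4>0.
\]
The characteristic polynomial of $M$ has $a_i=L_i$ and $H=1000$, so $M$ is Hurwitz. That of $M-D$ is
\begin{multline*}
\prod_{k=1}^4(s+k)+\sum_{i=1}^4L_i\prod_{k=i+1}^4(s+k)\\
=s^4+11s^3+2045s^2+15083s+1028060,
\end{multline*}
for which $H=-12600064$. Hence \eqref{lmi} has no solution $P>0$. In particular, Lemma~1 of \cite{AM}, which asserts the second inequality for every $P>0$, is false as stated. The theorem is nevertheless true for this gain, because the proof above uses no sign condition on $DP+PD$.

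\subsection{Example 2}

Suppose that $\sigma$ is Lipschitz in time. Adjoining the state $x_{n+1}=\sigma$ gives a system of the form \eqref{plant} in dimension $n+1$. Its last nonlinearity is zero, and its disturbance is the bounded function $\dot\sigma$. If Assumptions 2 and~3 hold for this system, the observer of order $n+1$ with any Hurwitz gain recovers both $x$ and $\sigma$ at time $T$.

For instance, \cite{AM} simulates the plant
\[
\dot x_1=x_2-\sin x_1,\qquad \dot x_2=-x_1-0.02x_2^3+u+d,
\]
with $u=\sin(0.35t)$, $d=5\sin 2t$ and an exact nominal model, so that $\sigma=d$. The extended observer has $T=1$, $m=0.1$ and $L=(6,11,6)^\top$. The corresponding polynomial $(s+1)(s+2)(s+3)$ is Hurwitz, and $|\dot d|\le10$. Under Assumption~3, the corollary shows that the errors in $x_1$, $x_2$ and $d$ are respectively
\[
O\big((1-t)^{3.3}\big),\quad O\big((1-t)^{2.2}\big),\quad O\big((1-t)^{1.1}\big).
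\]

\section{Conclusion}

Under the assumptions of \cite{AM}, half-integer weights reduce the robustness of the prescribed-time observer to the fact that a nonnegative function satisfying $\dot V\le aV+b$, with $a$ constant and $b$ integrable, is bounded on a bounded interval. The resulting proof covers every Hurwitz gain and every $m>0$, and it gives stability and exact disturbance rejection in a single estimate.

\begin{thebibliography}{9}

\bibitem{GHO} J.-P. Gauthier, H. Hammouri, and S. Othman, ``A simple observer for nonlinear systems: applications to bioreactors,'' \emph{IEEE Trans. Autom. Control}, vol.~37, no.~6, pp.~875--880, 1992.

\bibitem{SWHK} Y. Song, Y. Wang, J. Holloway, and M. Krstic, ``Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time,'' \emph{Automatica}, vol.~83, pp.~243--251, 2017.

\bibitem{HK} J. Holloway and M. Krstic, ``Prescribed-time observers for linear systems in observer canonical form,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~9, pp.~3905--3912, 2019.

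\bibitem{AM} A. Abedou and O. Mameche, ``Prescribed-time observer is naturally robust against disturbances and uncertainties,'' arXiv:2509.16836, 2025.

\bibitem{HNJA} V. de Heij, M. U. B. Niazi, K. H. Johansson, and S. Ahmed, ``Distributed prescribed-time observer for nonlinear systems in block-triangular form,'' \emph{IEEE Control Syst. Lett.}, vol.~9, 2025; arXiv:2502.02669.

\bibitem{SYL} Y. Song, H. Ye, and F. L. Lewis, ``Prescribed-time control and its latest developments,'' arXiv:2210.12712, 2022.

\bibitem{CUB} Y. Chitour, R. Ushirobira, and H. Bouhemou, ``Stabilization for a perturbed chain of integrators in prescribed time,'' arXiv:1908.06782, 2019.

\bibitem{ZG} Z.-L. Zhao and B.-Z. Guo, ``On active disturbance rejection control for nonlinear systems using time-varying gain,'' \emph{Eur. J. Control}, vol.~23, pp.~62--70, 2015.

\bibitem{Khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.

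\end{thebibliography}

\end{document}
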